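# Nonlocal capacity in units of Popescu-Rohrlich boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlocal capacity of a nonsignaling box is the number of communicated bits per instance needed to simulate many instances in parallel. For a noisy Popescu-Rohrlich (PR) box, block coding makes it quadratic in the Bell violation. We ask whether this saving survives when the bits are replaced by PR boxes, and show that it does not. Under arbitrary wirings and with vanishing error, a bipartite box with $M$ inputs per party and nonlocal fraction $F$ requires at least $F/[2(M-1)\ln 2]$ PR boxes per instance. The order $1/M$ is optimal if the number of outcomes may grow. The rate is exactly $F$ for boxes with binary outcomes, two inputs on one side and a perfectly correlated pair of measurements. It is exactly 1 for projective measurements on a singlet, whose nonlocal capacity is below 0.28 bits. For isotropic noisy PR boxes, we determine the rate within a factor 1.39, and we find the exact rate region when arbitrary nonsignaling devices are allowed and charged for their input bits.

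## I. Introduction

Two classical parties can reproduce correlations that violate a Bell inequality [1] only with some additional resource, and the amount that they consume is a measure of nonlocality. The usual resources are communication and the Popescu-Rohrlich (PR) box [2]. Montina and Wolf [3] studied communication in the limit of many parallel instances. They called the minimal rate *nonlocal capacity* and expressed it as the solution of a convex problem. They also mentioned the number of PR boxes as an alternative measure, without pursuing it.

Parallel simulation can save much communication. An isotropic noisy PR box with Clauser-Horne-Shimony-Holt (CHSH) value $2+2\delta$ is simulated, one instance at a time, by sending a bit in a fraction $\delta$ of the rounds. Its nonlocal capacity is only about $0.72\,\delta^2$ for small $\delta$. In the first protocol, each bit can be replaced by a PR box. Can this be done also in the block protocol? More generally, how far can a PR box be diluted into weaker nonlocal boxes?

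Most results on simulations with PR boxes concern a single instance. One box reproduces projective measurements on a singlet [4]. Finitely many reproduce any finite box with binary outcomes [5,6], as well as binary measurements on any fixed two-qubit state [7]. General boxes can be approximated [8], but not always obtained exactly from a bounded supply [9]. Quantitative lower bounds are commonly derived by replacing each PR box with one bit [10]. Thus, they inherit bounds on communication, such as those of Refs. [3,11], and cannot exceed the nonlocal capacity.

The works closest to our question study the nonlocal fraction [12] of many noisy PR boxes [13,14]. This gives the probability that some nonlocal resource is needed, rather than its amount. Moreover, single-instance bounds cannot simply be added. When all the instances are produced by one pair of devices, up to five noisy PR boxes can certify no more min-entropy than one [15].

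In this paper, we study the minimal asymptotic rate of PR boxes, which we call *PR capacity*. We prove that it is at least linear in the nonlocal fraction, with a coefficient depending only on the numbers of inputs. Hence, the number of PR boxes needed to replace one bit is unbounded already for quantum correlations with binary inputs and outcomes. The bound holds for arbitrary nonsignaling resources, and in that setting it gives the exact rate region of isotropic boxes. Then, we compute the PR capacity exactly for a class of boxes with a perfectly correlated pair of measurements and for the singlet. Finally, we show that one PR box can simulate about as many instances of a strongly nonlocal box as that box has inputs, up to a constant factor. This matches the lower bound.

## II. Nonlocal-box cost of nonlocal correlations

A nonsignaling box (NS-box) is a conditional distribution $P(r,s|a,b)$ whose marginal of $r$ does not depend on $b$ and whose marginal of $s$ does not depend on $a$. Except for the singlet, all the alphabets are finite. Alice has $M_A\ge2$ inputs and Bob has $M_B\ge 2$. The PR box has binary inputs and uniform binary outcomes with $r\oplus s=ab$. Logarithms denoted by $\log$ are in base 2, and $h$ is the binary entropy.

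The *nonlocal fraction* $F(P)$ is the least $f$ such that $P=(1-f)L+fQ$, with $L$ local and $Q$ nonsignaling [12]. Equivalently, $1-F(P)$ is the largest total weight of a nonnegative combination of deterministic local boxes lying entrywise below $P$. By linear programming duality, $F$ is a maximum of finitely many linear functionals on the nonsignaling polytope. In particular, it is convex and continuous.

A protocol for $N$ instances is as follows. The parties share a random variable $\lambda$, which includes their private coins, and independent NS-boxes $Q_j(u_j,v_j|x_j,y_j)$, with $j=1,\dots,k$. Alice receives $\vec a=(a^1,\dots,a^N)$ and queries each box once. The next box and its input can depend on $\lambda$, $\vec a$ and her previous outcomes. Her *record* is $\xi=(x_j,u_j)_j$, and her outcome $\vec r$ is a function of $\lambda,\vec a,\xi$. Bob does the same with input $\vec b$, record $\eta=(y_j,v_j)_j$ and outcome $\vec s$. The two orders of the queries can differ, as in the crossed wirings of Ref. [16]. There is no communication.

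For fixed $\lambda$, the records have probability

$$
\Pr(\xi,\eta|\vec a,\vec b)=\chi_A(\xi|\vec a)\,\chi_B(\eta|\vec b)\prod_jQ_j(u_j,v_j|x_j,y_j), \tag{1}
$$

where $\chi_A,\chi_B\in\{0,1\}$ indicate whether a record is consistent with the party's strategy. Summing over Bob's outcomes, from the leaves of his decision tree to its root, we get

$$
\Pr(\xi|\vec a,\vec b)=\chi_A(\xi|\vec a)\prod_jQ_j(u_j|x_j). \tag{2}
$$

The symmetric equation holds for $\eta$.

The *error* $\epsilon$ of the protocol is the supremum, over $\vec a$ and $\vec b$, of the total variation distance between the distribution of $(\vec r,\vec s)$ and $\prod_iP(r^i,s^i|a^i,b^i)$. Alice's *input length* $k_A$ is the sum over $j$ of the logarithm of the number of possible values of $x_j$. Bob's input length $k_B$ is defined in the same way. For PR boxes, $k_A=k_B=k$.

**Definition 1.** A pair $(\mathcal R_A,\mathcal R_B)$ is *achievable* for $P$ if there are protocols with $\epsilon\to0$, $\limsup k_A/N\le\mathcal R_A$ and $\limsup k_B/N\le\mathcal R_B$ as $N\to\infty$. The *PR capacity* $\mathcal N(P)$ is the infimum of the rates $\mathcal R$ such that $(\mathcal R,\mathcal R)$ is achievable with PR boxes only.

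Suppose that an exact protocol lets $\lambda$ decide how many PR boxes are used. Then its mean number of boxes per instance is an upper bound on $\mathcal N$, by repetition and the law of large numbers.

For binary outcomes, an upper bound follows from the classification of extremal boxes [5,6]. In such a box, each input gives either a deterministic or a uniform outcome. If both $a$ and $b$ give uniform outcomes, then $r\oplus s$ is a fixed bit $g(a,b)$.

To simulate it, choose one uniform input $c_0$ of Alice. For every other uniform input $c$, feed a PR box with the indicator of $a=c$ and the bit $g(c,b)\oplus g(c_0,b)$. Each party adds its outcomes to a shared uniform bit, and Bob also adds $g(c_0,b)$. Deterministic inputs are answered directly. This uses at most $M_A-1$ PR boxes, and none is needed if Alice has fewer than two uniform inputs. Therefore,

$$
\mathcal N(P)\le (M_A-1)F(P)\qquad\text{for binary outcomes.} \tag{3}
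$$

## III. A linear lower bound on the PR capacity

If few boxes serve many instances, each record is only weakly correlated with a typical single input. In general, a weak correlation between hidden variables and inputs can produce a Bell violation of first order [17,18]. Its information cost is of second order, which explains the quadratic nonlocal capacity. The next lemma shows that the nonsignaling conditions remove the first-order term.

**Lemma 1.** Let $(a,r)-\xi-\eta-(b,s)$ be a Markov chain of finite random variables. Assume that $a$ is uniform and independent of $\eta$, and that $b$ is uniform and independent of $\xi$. Define

$$
\sigma(\xi)=1-M_A\min_a\Pr(a|\xi),\qquad \tau(\eta)=1-M_B\min_b\Pr(b|\eta).
$$

Then $P(r,s|a,b)\equiv\Pr(r,s|a,b)$ is an NS-box and

$$
F(P)\le \mathbb E[\sigma\tau]. \tag{4}
$$

*Proof.* Let $f=M_A\Pr(r,a|\xi)$ and $g=M_B\Pr(s,b|\eta)$. The hypotheses imply that $a$ and $b$ are independent, so that $P(r,s|a,b)=\mathbb E[fg]$, the expectation being over $\xi$ and $\eta$. They also give

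$$
\mathbb E\Big[\sum_rf\,\Big|\,\eta\Big]=1,\qquad \mathbb E\Big[\sum_sg\,\Big|\,\xi\Big]=1 \tag{5}
$$

for every $a$ and $b$. Hence, $P$ is nonsignaling.

Since $\sum_rf\ge1-\sigma$ for every $a$, we can write $f=f_0+f_1$ with nonnegative terms and $\sum_rf_0=1-\sigma$. Similarly, $g=g_0+g_1$ with $\sum_sg_0=1-\tau$. Then

$$
P=\mathbb E\big[f_0\,\mathbb E[g|\xi]\big]+\mathbb E\big[\mathbb E[f_1|\eta]\,g_0\big]+\mathbb E[f_1g_1]. \tag{6}
$$

In the first term, for each $\xi$, the two factors have sums $1-\sigma$ and $1$ over the outcomes. These sums do not depend on the inputs. Thus, this term is a local box with hidden variable $\xi$, multiplied by the weight $\mathbb E[1-\sigma]$.

In the second term, for each $\eta$, the sums are $\mathbb E[\sigma|\eta]$ and $1-\tau$, by Eq. (5). Thus, this term is a local box with hidden variable $\eta$, multiplied by the weight $\mathbb E[\sigma(1-\tau)]$.

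The two weights add up to $1-\mathbb E[\sigma\tau]$, and the last term is nonnegative. $\square$

Let $\phi_M(\sigma)$ be the relative entropy of a Bernoulli distribution with parameter $p=(1-\sigma)/M$ with respect to one with parameter $1/M$. This function and its derivative vanish at $\sigma=0$. Furthermore, $\phi_M''\ln2=1/[M^2p(1-p)]\ge1/(M-1)$. Therefore,

$$
\phi_M(\sigma)\ge\frac{\sigma^2}{2(M-1)\ln2}. \tag{7}
$$

For $M=2$, we write

$$
\phi(\sigma)\equiv\phi_2(\sigma)=1-h\Big(\frac{1+\sigma}{2}\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{\sigma^{2j}}{2j(2j-1)}. \tag{8}
$$

The series shows that both $\phi(z)$ and $\phi(\sqrt z)$ are increasing and convex on $[0,1]$.

**Lemma 2.** Run any protocol on independent uniform inputs. Let $\bar P$ be the distribution of $(r^i,s^i)$ given $(a^i,b^i)$, averaged over $i$. There are random variables $\sigma,\tau\in[0,1]$ such that

$$
\mathbb E\,\phi_{M_A}(\sigma)\le \frac{k_A}N,\qquad \mathbb E\,\phi_{M_B}(\tau)\le \frac{k_B}N,\qquad \mathbb E[\sigma\tau]\ge F(\bar P).
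$$

*Proof.* Fix $\lambda$. By Eq. (1), $(\vec a,\vec r)-\xi-\eta-(\vec b,\vec s)$ is a Markov chain. By Eq. (2) and its symmetric version, $\xi$ is independent of $\vec b$ and $\eta$ is independent of $\vec a$. Lemma 1 applies to the box $P_i$ of each instance and gives $F(P_i)\le\mathbb E[\sigma_i\tau_i]$.

The function $\omega(\xi)=2^{-k_A}\prod_jQ_j(u_j|x_j)$ is a probability distribution, and Eq. (2) gives $\Pr(\xi|\vec a)\le2^{k_A}\omega(\xi)$. Thus, $I(\vec a;\xi)\le k_A$. As the inputs are independent,

$$
k_A\ge\sum_iI(a^i;\xi)\ge\sum_i\mathbb E\,\phi_{M_A}(\sigma_i).
$$

In the last step, we have written $I(a^i;\xi)$ as the mean relative entropy of $\Pr(a^i|\xi)$ with respect to the uniform distribution, and merged all the inputs except a least likely one. The same bound holds for Bob. It remains to average over $i$ and $\lambda$ and to use the convexity of $F$. $\square$

**Theorem 1.** If $(\mathcal R_A,\mathcal R_B)$ is achievable for a finite NS-box $P$, there are finitely supported random variables $\sigma,\tau\in[0,1]$ with

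$$
\mathbb E\,\phi_{M_A}(\sigma)\le \mathcal R_A,\qquad \mathbb E\,\phi_{M_B}(\tau)\le \mathcal R_B,\qquad \mathbb E[\sigma\tau]\ge F(P). \tag{9}
$$

Consequently,

$$
\mathcal N(P)\ge\frac{F(P)}{2\ln2\,\sqrt{(M_A-1)(M_B-1)}}. \tag{10}
$$

If $M_A=M_B=2$, every achievable pair satisfies $(\mathcal R_A+\mathcal R_B)/2\ge\phi\big(\sqrt{F(P)}\big)$.

*Proof.* The box $\bar P$ is entrywise within $\epsilon$ of $P$, so $F(\bar P)\to F(P)$. The triples of expectations in Lemma 2 lie in the convex hull of a compact subset of $\mathbb R^3$. Taking a convergent subsequence gives (9), with finite support by Carathéodory's theorem.

The Cauchy-Schwarz inequality and Eq. (7) give

$$
F(P)\le2\ln2\,\sqrt{(M_A-1)(M_B-1)\mathcal R_A\mathcal R_B},
$$

which implies (10). For binary inputs, apply Jensen's inequality to $\phi(\sqrt z)$ and use $(\sigma^2+\tau^2)/2\ge\sigma\tau$. $\square$

By Eqs. (3) and (10), the PR capacity and the nonlocal fraction agree up to constant factors in every fixed scenario with binary outcomes. Lemma 2 also gives a statement for finite $N$.

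**Corollary 1.** Two parties sharing $k$ PR boxes play $N$ CHSH games in parallel on independent uniform inputs. Their expected number of wins is at most $3N/4+k\ln2/2$.

*Proof.* The box $\bar P$ wins with probability at most $3/4+F(\bar P)/4$. Lemma 2, Eq. (7) and the Cauchy-Schwarz inequality give $F(\bar P)\le2k\ln2/N$. $\square$

The bound on the gain does not grow with $N$. By contrast, a single communicated bit gains order $\sqrt N$ games: Alice sends the majority $\beta$ of her inputs and outputs zeros, and Bob outputs $\beta b^i$.

## IV. Relationship with the nonlocal capacity

Let $\mathcal C(P)$ be the nonlocal capacity. By Theorem 2 of Ref. [3], it is the minimal capacity of the channel $a\to\mathbf s$ over the distributions $\rho(r,\mathbf s|a)$ such that $(r,s_b)$ has distribution $P(r,s|a,b)$ for every $b$. Here, $\mathbf s$ contains one outcome for each input of Bob. These distributions are called HV-boxes.

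For $0\le\delta\le1$, the *isotropic box* is

$$
P_\delta(r,s|a,b)=\frac14\Big[1+\frac{1+\delta}2(-1)^{r+s+ab}\Big],\qquad a,b,r,s\in\{0,1\}.
$$

The *keyed box* $K_\delta$ extends it with a third input $b=2$. Its outcome is uniform, equal to $r$ if $a=0$, and independent of $r$ if $a=1$. Such an input is used in key distribution [19].

The box $K_{\sqrt2-1}$ is obtained from $(|00\rangle+|11\rangle)/\sqrt2$ by measuring $Z,X$ on one side and $(Z\pm X)/\sqrt2,Z$ on the other. The family is affine in $\delta$, and $K_0$ is local by the next lemma. Hence, both boxes are quantum for $\delta\le\sqrt2-1$. The same two facts and the CHSH inequality give $F(P_\delta)=F(K_\delta)=\delta$.

We use the following strategies. Given bits $\alpha,\beta$, let $u$ be an independent uniform bit and $v=u\oplus\alpha\beta$. Set

$$
r=u\oplus\alpha a,\qquad s=v\oplus\beta b\ \ (b=0,1),\qquad s=u\ \ (b=2). \tag{11}
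$$

For $b=0,1$, we have

$$
r\oplus s\oplus ab=(a\oplus\beta)(b\oplus\alpha). \tag{12}
$$

A *$\sigma$-copy* of a bit is obtained by flipping it with probability $(1-\sigma)/2$.

**Lemma 3.** For either direction of the communication, $\mathcal C(P_\delta)=\mathcal C(K_\delta)=\phi(\delta)$.

This expression also appears in Ref. [18] as the cost of one-sided measurement dependence.

*Proof.* In an HV-box for $P_\delta$, each relation $r\oplus s_b=ab$ fails with probability $(1-\delta)/4$. Thus, $s_0\oplus s_1\ne a$ with probability at most $(1-\delta)/2$, and Fano's inequality gives $\mathcal C\ge\phi(\delta)$. This covers all the cases, as $P_\delta$ is symmetric and is a restriction of $K_\delta$.

Conversely, take $\alpha$ uniform and let $\beta$ be a $\delta$-copy of $a$. By Eq. (12), strategy (11) gives $K_\delta$. Bob's outcomes depend on $a$ only through $\beta$, so the capacity is at most $\phi(\delta)$. For the other direction, take $\beta$ uniform and let $\alpha$ be a $\delta$-copy of $b$, or a uniform bit if $b=2$. The third input is a mixture of the other two and does not increase the capacity of $b\to\alpha$. $\square$

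For isotropic boxes, the conditions of Theorem 1 are also sufficient.

**Theorem 2.** With arbitrary nonsignaling resources, $(\mathcal R_A,\mathcal R_B)$ is achievable for $P_\delta$ if and only if there are random variables $\sigma,\tau\in[0,1]$ with

$$
\mathbb E\,\phi(\sigma)\le\mathcal R_A,\qquad\mathbb E\,\phi(\tau)\le\mathcal R_B,\qquad\mathbb E[\sigma\tau]\ge\delta.
$$

In particular, the least achievable $\mathcal R_A$ is the nonlocal capacity $\phi(\delta)$, whereas the least common rate $\mathcal R_A=\mathcal R_B$ is $\phi(\sqrt\delta)$.

*Proof.* Necessity is Theorem 1. For sufficiency, first take $\sigma,\tau$ constant. Alice draws a $\sigma$-copy $\hat a$ of $a$ and Bob draws a $\tau$-copy $\hat b$ of $b$. With a shared uniform bit $c$, they use strategy (11) with

$$
\alpha=\hat a\oplus c,\qquad\beta=\hat b\oplus c\oplus1. \tag{13}
$$

If $\hat a\oplus a=\hat b\oplus b$, the two factors in Eq. (12) differ and their product vanishes. Otherwise, they are equal and uniform. The CHSH relation therefore fails with probability $(1-\sigma\tau)/4$, and the resulting box is $P_{\sigma\tau}$.

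In Appendix A, we compress the inputs of the device that supplies $u$ and $v$ to the rates $\phi(\sigma)$ and $\phi(\tau)$, and we treat random $\sigma,\tau$.

Finally, $\mathbb E\sigma\ge\delta$ implies $\mathcal R_A\ge\phi(\delta)$, which is attained at $(\sigma,\tau)=(\delta,1)$. The bound of Theorem 1 on the common rate is attained at $\sigma=\tau=\sqrt\delta$. $\square$

Thus, a nonsignaling device can reproduce the quadratic saving on one side, but not on both sides together. For PR boxes, whose two input lengths are equal, we obtain

$$
\frac{\delta}{2\ln2}\le\phi(\sqrt\delta)\le\mathcal N(P_\delta)\le\delta. \tag{14}
$$

The ratio $\mathcal N(P_\delta)/\mathcal C(P_\delta)$ diverges as $1/\delta$. At the Tsirelson bound, an instance costs about $0.128$ bits, but between $0.323$ and $0.415$ PR boxes.

As an illustration, take the Werner state of visibility $\gamma\ge1/\sqrt2$, measured along the 13 symmetry axes of a cube aligned with the coordinate axes. Its nonlocal capacity was fitted in Ref. [3] by $\frac94(\gamma-1/\sqrt2)^2$. These measurements contain $P_\delta$ with $\delta=\sqrt2\gamma-1$, so the PR capacity is at least $1.02\,(\gamma-1/\sqrt2)$.

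## V. Boxes with a perfectly correlated pair of measurements

So far, we have counted the bits entering the PR boxes. Counting the bits that leave them gives exact values in some cases. The method is similar in spirit to the entropic bounds on oblivious transfer [20]. Given an input $a_*$, let $H_*(Q)$ be the entropy of Alice's outcome on that input in the box $Q$.

**Theorem 3.** Let $P$ be a finite NS-box with inputs $a_*,b_*$ for which $r=s$ with certainty. Let $\Lambda$ be a linear functional such that $\Lambda(Q)\le H_*(Q)$ for every NS-box $Q$ with the same alphabets. Then $\mathcal N(P)\ge\Lambda(P)$.

*Proof.* Set all of Alice's inputs to $a_*$. Given $\lambda$, her outcome is a function of the $k$ bits returned by the PR boxes. Denoting by $\vec r^{\,-i}$ all her outcomes except the $i$th one, we have

$$
k\ge H(\vec r\,|\lambda)\ge\sum_iH(r^i|\vec r^{\,-i},\lambda). \tag{15}
$$

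Suppose first that the simulation is exact. Keep the inputs $a_*,b_*$ in every instance but the $i$th one. Then $\vec r^{\,-i}=\vec s^{\,-i}$, whatever the two remaining inputs are. Each party can read this common string, so conditioning on it and on $\lambda$ leaves a nonsignaling box in instance $i$. The weights of these boxes do not depend on the inputs, and their average is $P$. Hence, every term in Eq. (15) is at least $\Lambda(P)$. Appendix B proves the same bound, up to a vanishing correction, when $\epsilon\to0$. $\square$

**Corollary 2.** If $P$ has binary outcomes, $M_A=2$ and a perfectly correlated pair of inputs, then $\mathcal N(P)=F(P)$. In particular,

$$
\mathcal N(K_\delta)=\delta,\qquad\mathcal C(K_\delta)=\frac{\delta^2}{2\ln2}+O(\delta^4).
$$

*Proof.* The upper bound is Eq. (3). As seen in Sec. II, both of Alice's inputs give uniform outcomes in a nonlocal extremal box. Thus, $F\le H_*$ on the extremal boxes. As $F$ is convex and $H_*$ is concave, this holds on the whole polytope. Since $F$ is a maximum of linear functionals, there is a linear $\Lambda\le F$ with $\Lambda(P)=F(P)$, and Theorem 3 applies. $\square$

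**Corollary 3.** The box given by all the projective measurements on a singlet has PR capacity 1.

*Proof.* One PR box per instance is sufficient [4]. For the converse, we use the chained inequality as in Ref. [21]. After flipping Bob's outcome, directions at angle $\vartheta$ give different outcomes with probability $\sin^2(\vartheta/2)$.

Take coplanar directions $d_j$ at angles $j\pi/(2L)$, with $j=0,\dots,2L-1$. Give the even ones to Alice and the odd ones to Bob. Also give $d_0$ to Bob, and set $a_*=b_*=d_0$. Let $J(Q)$ be the sum of the probabilities of disagreement for the $2L-1$ consecutive pairs, plus the probability of agreement for the pair $d_0,d_{2L-1}$.

If $p$ is the probability of $r=0$ on input $d_0$, the triangle inequality along the chain gives $|2p-1|\le J(Q)$ for every NS-box. Hence, $H_*(Q)\ge1-|2p-1|\ge1-J(Q)$. Theorem 3 gives $\mathcal N\ge1-2L\sin^2[\pi/(4L)]$, which tends to 1. $\square$

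In comparison, the protocol of Ref. [22] and Corollary 2 of Ref. [3] bound the nonlocal capacity of the singlet by $0.28$ bits.

## VI. Example of dilution

These results could suggest that $\mathcal N\ge cF$ for a universal constant $c>0$. This is false, and the dependence on $M=M_A=M_B$ in Eq. (10) has the right order.

**Theorem 4.** For every power of two $M\ge8$, there is an NS-box $D_M$ with $M$ inputs and $M^2+1$ outcomes per party such that $F(D_M)\ge1/2$ and one PR box exactly simulates $M/8$ independent instances. In particular, $\mathcal N(D_M)\le16F(D_M)/M$.

*Proof.* The inputs $a,b$ belong to the field $\mathbb F_M$. Draw $x\ne a$, $y\ne b$ and $u$ uniformly and independently in $\mathbb F_M$, and set $v=u+xy$. The outcomes are $(x,u)$ and $(y,v)$. Each of them is independently replaced by an erasure symbol with probability $\theta=1/(4M)$. This box is nonsignaling.

Suppose that a deterministic local strategy lies in the support of $D_M$ and never erases. Since $x(a)\ne a$ for every $a$, the function $x$ is not constant, and neither is $y$. Choose inputs with $x(a)\neq x(a')$ and $y(b)\ne y(b')$. Adding the four equations $u+v=xy$ gives $[x(a)+x(a')][y(b)+y(b')]=0$, a contradiction.

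Thus, every deterministic strategy in the support erases on at least one of the $2M$ inputs. The erasure probabilities of $D_M$ sum to $2M\theta=1/2$. Hence, the local weight is at most $1/2$.

Let us simulate $N=M/8$ instances. For each $i$, the parties share two ordered pairs $(x_0^i,x_1^i)$ and $(y_0^i,y_1^i)$, each made of distinct field elements, and a field element $w^i$. All of these are drawn uniformly and independently.

Alice forms the disjoint sets $S_t=\{i:x^i_t=a^i\}$ for $t=0,1$. She selects the index $t$ of the smaller one, taking $t=0$ in a tie. For $1\le j\le N$, the union bound gives

$$
\Pr(|S_t|\ge j)\le\binom Nj\frac{N^j}{M^{2j}}=\binom Nj\Big(\frac\theta2\Big)^j\le\binom Nj\theta^j(1-\theta)^{N-j},
$$

where we have used $(1-\theta)^N\ge31/32$. Thus, $|S_t|$ is stochastically dominated by a binomial variable with parameters $N$ and $\theta$.

Using a monotone coupling, Alice adds uniformly chosen indices to $S_t$ to obtain a set $E$ with this binomial size. The distribution of $E$ is invariant under permutations, so it contains each index independently with probability $\theta$. She erases on $E$ and sets $x^i=x^i_t$. Given $S_0,S_1$ and $E$, the values $x^i$ outside $E$ are independent and uniform on $\mathbb F_M\setminus\{a^i\}$. Bob independently obtains a bit $t'$, his erasures and $y^i=y^i_{t'}$ in the same way.

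Finally, they feed $t,t'$ into the PR box and get bits $z,z'$ with $z\oplus z'=tt'$. Omitting the index $i$, let $\Gamma=(x_0+x_1)(y_0+y_1)$. They compute

$$
u=w+(x+x_0)y_0+z\Gamma,\qquad v=w+x_0y+z'\Gamma.
$$

Since $(x+x_0)(y+y_0)=tt'\Gamma$, we have $u+v=xy$. The variables $w^i$ make the $u^i$ uniform and independent of each other, of the erasures and of $\vec x,\vec y$. This is the distribution of $N$ independent instances of $D_M$. $\square$

## VII. Conclusions

Communication and PR boxes give inequivalent asymptotic measures of nonlocality, even in the simplest Bell scenario. Block coding can reduce the number of bits to the square of the nonlocal fraction. It can bring the number of PR boxes below the nonlocal fraction only by a factor proportional to the number of inputs, and this order is attained. For the singlet and the keyed boxes, it saves no PR boxes at all.

We have not determined the exact PR capacity of the isotropic boxes. The lower bound $\phi(\sqrt\delta)$ in Eq. (14) is attained by general nonsignaling devices. Any improvement must therefore use some property of the PR box other than the length of its inputs.

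## Appendix A: Block coding in Theorem 2

We use the soft-covering lemma [23] for the binary symmetric channel. Let $\vec n$ have independent bits equal to 1 with probability $(1-\sigma)/2$. For every $\mathcal R>\phi(\sigma)$, there are lists of $\lceil2^{N\mathcal R}\rceil$ words $C(m)\in\{0,1\}^N$ with the following property. If $m$ is uniform and independent of $\vec n$, the distribution of $C(m)\oplus\vec n$ is at total variation distance $o(1)$ from the uniform one.

Let $\vec z$ be a shared uniform string. Alice draws $m$ from its conditional distribution given $C(m)\oplus\vec n=\vec a\oplus\vec z$, or arbitrarily if this is undefined. Her string of copies $\hat a^i$ is $C(m)\oplus\vec z$. As $\vec a\oplus\vec z$ is uniform, the string of bits $\hat a^i\oplus a^i$ is distributed within $o(1)$ of $\vec n$, uniformly in $\vec a$. Bob independently does the same with a list $C'(m')$ of any rate above $\phi(\tau)$.

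The resource is a single NS-box with inputs $m,m'$. It returns uniform strings whose sum is the componentwise product $C(m)C'(m')$.

Take a fresh shared bit $c^i$ for each instance. By Eq. (13), $\vec\alpha=C(m)\oplus\vec p$ and $\vec\beta=C'(m')\oplus\vec p\,'$, where both parties know $\vec p$ and $\vec p\,'$. Since

$$
\vec\alpha\vec\beta=C(m)C'(m')\oplus\vec\alpha\,\vec p\,'\oplus\vec p\;C'(m'),
$$

local corrections give strings with $\vec u\oplus\vec v=\vec\alpha\vec\beta$, where $\vec u$ is uniform and independent of $\vec\alpha,\vec\beta$. Strategy (11) then simulates $N$ instances of $P_{\sigma\tau}$ with vanishing error. A diagonal argument gives the limiting rates $\phi(\sigma)$ and $\phi(\tau)$.

Now let $\sigma,\tau$ be random. We can assume that they have finite support and, after scaling $\sigma$ down, that $\mathbb E[\sigma\tau]=\delta$. Using shared randomness, assign an independent value of $(\sigma,\tau)$ to each instance.

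For a value of probability $p$, prepare the protocol above with length $\lceil pN+N^{2/3}\rceil$, and fill the unused positions with dummy inputs. The probability that some block overflows tends to zero. As $P_\delta$ is affine in $\delta$, this simulates independent instances of $P_\delta$ at the rates $\mathbb E\phi(\sigma)$ and $\mathbb E\phi(\tau)$.

## Appendix B: Vanishing error in Theorem 3

Let $z=(q,\mu,\nu)$ be a triple of nonnegative arrays $q(r,s|a,b)$, $\mu(r|a)$ and $\nu(s|b)$, not necessarily normalized. Let $\|z\|$ be the sum of all their entries. Define

$$
\Delta(z)=\sum_{a,b}\Big[\sum_r\Big|\mu(r|a)-\sum_sq(r,s|a,b)\Big|+\sum_s\Big|\nu(s|b)-\sum_rq(r,s|a,b)\Big|\Big],
$$

$$
\mathcal H(z)=\sum_r\mu(r|a_*)\log\frac{\sum_{r'}\mu(r'|a_*)}{\mu(r|a_*)}.
$$

Both functions are continuous and homogeneous of degree one. If $\Delta(z)=0$, then $q$ is a multiple of an NS-box and $\mu$ is its marginal, so that $\mathcal H(z)\ge\Lambda(q)$.

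Fix $\kappa>0$. On the compact set where $\|z\|=1$ and $\mathcal H(z)-\Lambda(q)\le-\kappa$, the function $\Delta$ is therefore bounded away from zero, while $\mathcal H-\Lambda$ is bounded. By homogeneity, there is a constant $C_\kappa$ such that

$$
\mathcal H(z)\ge\Lambda(q)-\kappa\|z\|-C_\kappa\Delta(z)\quad\text{for every }z. \tag{B1}
$$

Consider a protocol with error $\epsilon$. Fix $i$, give the inputs $a,b$ to instance $i$, and give $a_*,b_*$ to the other instances. For each $\lambda$ and each string $t$, define $z_{\lambda,t}$ by

$$
\begin{aligned}
q(r,s|a,b)&=\Pr(r^i=r,\ s^i=s,\ \vec r^{\,-i}=\vec s^{\,-i}=t\,|\,a,b,\lambda),\\
\mu(r|a)&=\Pr(r^i=r,\ \vec r^{\,-i}=t\,|\,a,\lambda),\\
\nu(s|b)&=\Pr(s^i=s,\ \vec s^{\,-i}=t\,|\,b,\lambda).
\end{aligned}
$$

The last two arrays are well defined by Eq. (2) and its symmetric version.

We sum inequality (B1) over $t$ and average over $\lambda$. The left-hand side becomes the $i$th term of Eq. (15). On the right-hand side, the following properties hold.

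1. The total of the arrays $q$ is entrywise within $\epsilon$ of $P$, as $\vec r^{\,-i}=\vec s^{\,-i}$ is certain in the target distribution.
2. The total of $\|z\|$ is at most $M_AM_B+M_A+M_B$.
3. The total of $\Delta$ is $2\sum_{a,b}\Pr(\vec r^{\,-i}\ne\vec s^{\,-i}|a,b)\le2M_AM_B\epsilon$.

Let $\|\Lambda\|_1$ be the sum of the absolute values of the coefficients of $\Lambda$. Equation (15) gives

$$
\frac kN\ge\Lambda(P)-\big(\|\Lambda\|_1+2M_AM_BC_\kappa\big)\epsilon-\kappa\,(M_AM_B+M_A+M_B).
$$

The constants do not depend on $N$. Letting $\epsilon\to0$ and then $\kappa\to0$, we obtain $\mathcal N(P)\ge\Lambda(P)$. $\square$
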